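# Exact Secrecy Capacity for Classes of Multi-Way Untrusted Relay Channels with a Strong Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the secrecy rate of Richter, Scheunert, Engelmann and Jorswieck for the Gaussian multi-way relay channel can be improved. In their model, $L$ users transmit in one uplink phase to an untrusted relay, which then broadcasts. We prove upper bounds that hold for every code and every relay power, and that on-off Gaussian codebooks attain as the relay power grows.

For a single-antenna relay, this gives the exact strong-downlink secrecy capacity in three cases: equal gains, for every $L$ and every signal-to-noise ratio (SNR); unequal gains, if all received SNRs are at least $2.2$ or all but one are at least $4$; and two users, with arbitrary gains and power. For a relay with at most $L-2$ antennas and a channel in general position, it gives the capacity above a finite power threshold. The main tool is a sharp extension of the entropy inequalities for subset sums to sums that share the same Gaussian noise.

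## I. Introduction

A relay can forward messages that it cannot read, because simultaneous transmissions mask each other. Richter et al. [1] applied this idea to $L$ users who all want each other's messages. Their secrecy sum rate is the compute-and-forward [2] sum rate minus the sum capacity of the multiple access channel (MAC). They treat single-input multiple-output (SIMO), single-input single-output (SISO) and multiple-input single-output (MISO) uplinks, and give no converse.

More is known for two users. He and Yener [3] gave a compress-and-forward rate and an upper bound for one message protected by a jammer. With a strong relay, the two meet as the SNR tends to infinity, but a gap remains at finite SNR. Ren et al. [4] reach the bound at high SNR with lattice codes, and Vatedka et al. [5] obtain perfect secrecy at a lower rate.

For many users, the natural starting point is the partition bound for key agreement [6], [7]. Gohari and Kramer [8] develop such bounds for interactive channels, where one maximizes over dependent inputs. Here the inputs are independent, and the bound involves the entropies of their noisy subset sums in dimension $n$. The inequalities of Artstein, Ball, Barthe and Naor [9], Madiman and Barron [10], and Tulino and Verdú [11] are tight for such sums when each summand has its own noise. In our problem all sums contain the same noise. Treating it as one more summand loses up to half a bit already for two users [3, Sec. IV-A].

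In this work we prove a sharp inequality for shared noise (Theorem 2). Its extremal inputs are Gaussian on a common subspace and zero elsewhere, so it also covers low SNR, where users should transmit in bursts. It yields the capacity for any number of users with equal gains or with SNRs of at least $2.2$ (Theorem 3). A matrix version of the argument treats multi-antenna relays under an explicit condition (Theorem 1). A further argument, which deforms the gains, settles two users with a single-antenna relay (Theorem 4) and allows one arbitrarily weak user when the others have SNRs of at least $4$ (Corollary 1). All exact results concern the limit of large relay power. For finite relay power we bound the loss explicitly.

Section II gives the model and the tools. Sections III, IV and V treat the SIMO, the SISO and MISO, and the two-user channel. Section VI compares the results with [1] and [3], and Section VII concludes.

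### A. Notation

Logarithms are natural, and $[L]=\{1,\dots,L\}$. A prime denotes the transpose of a matrix or the derivative of a scalar function. We write $\|T\|_M^2=\operatorname{tr}(T'MT)$, and $\preceq$ for the semidefinite order. For $s>0$ let

$$k(s)=\frac{s}{1+s},\qquad \psi(s)=\log(1+s)-k(s),\qquad \varphi(s)=\frac{\psi(s)}{s}.$$

## II. System Model

We use the model of [1], with a separate relay power $P_r$. The $L\ge2$ users hold independent uniform messages $W=(W_1,\dots,W_L)$ of rates $R_1,\dots,R_L$ per uplink symbol. They may use private randomness and public randomness $U$, such as dithers. User $\ell$ sends a row vector $x_\ell\in\mathbb R^n$ with $\|x_\ell\|^2\le nP$. The relay has $\eta$ antennas and receives

$$Y=HX+Z.$$

Here $X$ has rows $x_\ell$, the known matrix $H\in\mathbb R^{\eta\times L}$ has nonzero columns $h_\ell$, and $Z$ has independent standard Gaussian entries.

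The relay processes $Y$ arbitrarily and broadcasts over the reciprocal channel for $L-1$ phases of length $n$. The users do not transmit again. Each user must decode $W$ with vanishing error probability. Weak secrecy requires $I(W;Y|U)/n\to0$, and strong secrecy requires $I(W;Y|U)\to0$.

Let $C_s$ be the supremum, over all $P_r$, of the sum rates achievable with weak secrecy. We call it the *strong-downlink secrecy capacity*. An upper bound on $C_s$ applies in particular to the choice $P_r=P$ of [1].

### A. Gaussian Codebooks

For $B\subseteq[L]$, let $H_B$ consist of the columns in $B$, and put

$$C_B(P)=\tfrac12\log\det(I+PH_BH_B'),\qquad C=C_{[L]}.$$

For a partition $\Pi=\{A_1,\dots,A_m\}$ of $[L]$ with $m\ge2$, let $B_j=[L]\setminus A_j$. Define

$$K_\Pi(P)=\frac1{m-1}\sum_{j=1}^m C_{B_j}(P)-C(P),$$

$$K(P)=\min_\Pi K_\Pi(P),\qquad \bar K(P)=\sup_{0<\alpha\le1}\alpha K(P/\alpha).$$

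The relay can multicast at rate $R_r=\max_{\|v\|\le1}\min_\ell\frac12\log(1+P_r(v'h_\ell)^2)$ in each phase.

**Proposition 1.** *Suppose that $\sigma^2>0$ satisfies*

$$\tfrac12\log\det\Big(\frac{\pi e}{6}\Big(I+\frac{I+PHH'}{\sigma^2}\Big)\Big)<(L-1)R_r. \tag{1}$$

*Then all rates with $\sum_\ell R_\ell<K(P)-\eta\log(1+\sigma^2)$ are achievable with strong secrecy. For sufficiently large $P_r$, so is any given tuple with $\sum_\ell R_\ell<\bar K(P)$.*

The proof uses known techniques and is given in Appendix B. Whenever $C_s=\bar K(P)$, the strong-downlink capacity region is therefore the simplex $\sum_\ell R_\ell\le\bar K(P)$, under both secrecy criteria.

### B. Reduction to an Entropy Inequality

We need the following more general setting. Let $X$ have independent centered rows with finite second moments. Let $G\in\mathbb R^{\eta\times L}$ have nonzero columns $g_\ell$, and put

$$Y=GX+Z,\qquad Y_B=G_BX_B+Z_B.$$

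The noises are independent of $X$. They have i.i.d. centered Gaussian columns with covariances $N$ and $N_B$, where $0\prec N_B\preceq N$. We couple them so that $Z-Z_B$ is independent of $Z_B$. Define

$$V=GG'+N,\qquad D=D\big(P_Y\,\|\,\mathcal N(0,V)^{\otimes n}\big),$$

and define $V_B$ and $D_B$ in the same way from $Y_B$. The reference covariance $V$ need not be the covariance of $Y$.

**Lemma 1.** *Fix $\Pi$ and $\alpha\in(0,1]$. Take $G=\sqrt{P/\alpha}\,H$ and $N=N_B=I$. Suppose that, for all $n$ and $X$,*

$$D\le\frac1{m-1}\sum_jD_{B_j}. \tag{2}$$

*Then $C_s\le f_\Pi(\alpha):=\alpha K_\Pi(P/\alpha)$, provided that $\alpha=1$ or $f_\Pi'(\alpha)=0$.*

*Proof.* We begin with the partition argument of [6]. Let $S_\ell$ consist of the message and private randomness of user $\ell$. These are independent given $U$, so

$$\sum_jI(S_{A_j};W,Y|U)\le I(S_{[L]};W,Y|U)=I(X;Y|U)+H(W|Y,U).$$

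The downlink outputs are generated from $(Y,U)$ and independent randomness. By Fano's inequality, the $j$-th term on the left is thus at least $I(X_{A_j};Y|U)+H(W|Y,U)-o(n)$. Secrecy and the chain rule now give

$$n\sum_\ell R_\ell\le\frac1{m-1}\sum_jI(X_{B_j};Y|X_{A_j},U)-I(X;Y|U)+o(n). \tag{3}$$

Fix a value of $U$. Center the inputs and multiply them by $\sqrt{\alpha/P}$, so that $p_\ell=E\|x_\ell\|^2/n\le\alpha$. For every nonempty $B$,

$$I(X_B;Y|X_{B^c})=nC_B(P/\alpha)-D_B+\frac n2\sum_{\ell\in B}(p_\ell-1)\,g_\ell'V_B^{-1}g_\ell .$$

By (2), the information terms in (3) are at most $n[K_\Pi(P/\alpha)+\sum_\ell\mu_\ell(p_\ell-1)]$, where

$$\mu_\ell=\frac1{2(m-1)}\sum_{j:\,\ell\in B_j}g_\ell'\big(V_{B_j}^{-1}-V^{-1}\big)g_\ell\ge0 .$$

Differentiation gives $f_\Pi'(\alpha)=K_\Pi(P/\alpha)-\sum_\ell\mu_\ell$. Since $p_\ell\le\alpha$, we obtain $C_s\le f_\Pi(\alpha)+(1-\alpha)f_\Pi'(\alpha)$. ∎

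### C. Scores and Shared Noise

A *fractional partition* is a family of weights $\lambda_B\ge0$ on nonempty sets with $\sum_{B\ni\ell}\lambda_B=1$ for every $\ell$. The weights $\lambda_{B_j}=1/(m-1)$ in (2) are an example.

Let $\rho=\nabla\log p_Y(Y)$ be the score of $Y$, and let $\rho_B$ be that of $Y_B$. Define the centered variables

$$T=Y+V\rho,\qquad T_B=Y_B+V_B\rho_B,\qquad \tau_\ell=E[x_\ell|Y]+g_\ell'\rho .$$

**Lemma 2.**

*(a) If $N$ depends smoothly on $t$, then $dD/dt=-\frac12E\|T\|_M^2$ with $M=V^{-1}(dN/dt)V^{-1}$. Moreover, $D\to0$ as $N^{-1}\to0$. The same holds for $D_B$.*

*(b) We have $T=\sum_\ell g_\ell\tau_\ell$ and $E[T_B|Y]=\sum_{\ell\in B}g_\ell\tau_\ell$. Hence $T=\sum_B\lambda_BE[T_B|Y]$ for every fractional partition.*

*Proof.* Part (a) is the relative form of de Bruijn's identity [12], [13]. It follows by differentiating

$$D=-h(Y)+\tfrac n2\log\det(2\pi V)+\tfrac12\operatorname{tr}(V^{-1}E[YY']) \tag{4}$$

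and using $dh(Y)=\frac12\operatorname{tr}(E[\rho\rho']\,dN)$ and $E[\rho Y']=-nI$. For the limit, convexity gives $D\le\frac12E\|G(X-\tilde X)\|^2_{N^{-1}}$, where $\tilde X$ is standard Gaussian.

For (b), recall that $E[Z|Y]=-N\rho$. This gives $T=E[GX|Y]+GG'\rho$. It also gives $E[Z_B|Y]=-N_B\rho$, because $E[Z_B|X,Z]=N_BN^{-1}Z$. Since $Y-Y_B$ is independent of $Y_B$, we have $E[\rho_B|Y]=\rho$. Therefore

$$E[T_B|Y]=E[G_BX_B|Y]+(V_B-N_B)\rho=\sum_{\ell\in B}g_\ell\tau_\ell. \qquad ∎$$

The next lemma extends the variance drop inequality of [9], [10]. The part of a function that depends only on the noise needs a separate estimate.

**Lemma 3.** *Let $\lambda$ be a fractional partition. Let $F_B$ be centered, square-integrable, $\mathbb R^{\eta\times n}$-valued functions of $(X_B,Z_B)$. If*

$$0\prec M\preceq M_B\quad\text{and}\quad\sum_B\lambda_B\,M_B^{-1}\otimes N_B\preceq M^{-1}\otimes N, \tag{5}$$

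*then*

$$E\Big\|\sum_B\lambda_BE[F_B|Y]\Big\|_M^2\le\sum_B\lambda_BE\|F_B\|_{M_B}^2 .$$

*Proof.* By Jensen's inequality we may condition on $(X,Z)$ instead of $Y$. Write $F_B=F_B^0+F_B^1$ with $F_B^0=E[F_B|Z_B]$, and put

$$u_B=E[F_B^1|X,Z],\qquad v=\sum_B\lambda_BE[F_B^0|Z].$$

The two parts of $F_B$ are orthogonal. Since $E[u_B|Z]=0$, each $u_B$ is also orthogonal to $v$. We can thus treat the two parts separately.

Given $Z$, take the orthogonal Hoeffding decomposition $u_B=\sum_{\emptyset\ne J\subseteq B}u_{B,J}$ with respect to the independent rows of $X$. For nonempty $J$ we have $\sum_{B\supseteq J}\lambda_B\le1$. Cauchy–Schwarz for each $J$ gives

$$E\Big\|\sum_B\lambda_Bu_B\Big\|_M^2\le\sum_B\lambda_BE\|u_B\|_M^2\le\sum_B\lambda_BE\|F_B^1\|_{M_B}^2 .$$

For $v$, let $\Theta_B=N^{-1/2}N_BN^{-1/2}\otimes I_n$, so that $0\preceq\Theta_B\preceq I$. The operator $E[E[\,\cdot\,|Z_B]|Z]$ acts on the Hermite polynomials of degree $r$ in $N^{-1/2}Z$ as $\Theta_B^{\otimes r}$ [14, Ch. 4]. For $r\ge1$, condition (5) implies

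$$\sum_B\lambda_BM_B^{-1}\otimes\Theta_B^{\otimes r}\preceq\sum_B\lambda_BM_B^{-1}\otimes\Theta_B\otimes I\preceq M^{-1}\otimes I .$$

The function $Mv$ is centered, so it has no component of degree zero. Hence

$$\sum_B\lambda_BE\big\|E[Mv|Z_B]\big\|^2_{M_B^{-1}}\le E\|v\|_M^2 .$$

Finally, $E\|v\|_M^2=\sum_B\lambda_BE\langle E[Mv|Z_B],F_B^0\rangle$. Cauchy–Schwarz and the last display give $E\|v\|_M^2\le\sum_B\lambda_BE\|F_B^0\|_{M_B}^2$. ∎

## III. SIMO Multi-Way Relay Channel

We start with the setting of [1, Theorem 1]. Let $\Pi$ attain $K(P)$. Put $N_0=(I+PHH')^{-1}$ and

$$Q_j=PN_0^{1/2}H_{A_j}H_{A_j}'N_0^{1/2},\qquad \nu=\lambda_{\max}(N_0),\qquad\beta=\lambda_{\min}\Big(\sum_jQ_j(I-Q_j)\Big).$$

Thus $\nu$ is the largest share of noise in any receive direction, and $\beta$ measures how much the signals of different blocks overlap.

**Theorem 1.** *If $16\nu^2\le\beta^3$, then $C_s=K(P)$. In particular, suppose that $\eta\le L-2$ and that any $\eta$ columns of $H$ are linearly independent. Then there is a finite $P_0(H)$ such that, for all $P\ge P_0(H)$,*

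$$C_s=\frac1{2(L-1)}\sum_{\ell=1}^L\log\det\big(I+P(HH'-h_\ell h_\ell')\big)-\frac12\log\det(I+PHH').$$

Appendix A contains the proof.

## IV. SISO and MISO Multi-Way Relay Channel

For $\eta=1$ we can obtain sharp constants. We first collect some properties of $\psi$.

**Lemma 4.**

*(a) The ratio $\psi(s)/(s\psi'(s))$ increases from $1/2$ to $\infty$. The function $\varphi$ first increases and then decreases, and $\varphi'<0$ on $[2.2,\infty)$.*

*(b) For $0<u<v$, the difference $\psi'(u)-\psi'(v)$ has the sign of $uv-1$. If also $\varphi(u)\ge\varphi(v)$, then $uv>1$.*

*(c) If $u,v>0$ and $\psi(u)+\psi(v)\ge\psi(u+v)$, then $(u+v)^2>2$.*

*Proof.* (a) We have $s\psi'(s)=k^2$ and $\psi=\sum_{r\ge2}k^r/r$. The sign of $\varphi'$ is that of $k^2-\psi$, and $\psi(2.2)>0.475>k(2.2)^2$.

(b) Use $\varphi(s)=\int_0^1\psi'(ts)\,dt$ and

$$\psi'(u)-\psi'(v)=\frac{(v-u)(uv-1)}{(1+u)^2(1+v)^2}.$$

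(c) With $s=u+v$ and $p=uv$,

$$k(s)^2-k(u)^2-k(v)^2=\frac{p\,[\,2+2s-p(s^2+4s+2)\,]}{(1+s)^2(1+s+p)^2}.$$

If $s^2<2$, then $p<1/2$ and this is positive. Now use $\psi(s)=\int_0^1k(ts)^2\,dt/t$. ∎

### A. The Entropy Inequality

Write $\gamma_B=\sum_{\ell\in B}g_\ell^2$ and $\gamma=\gamma_{[L]}$. The reference SNRs are $s_B=\gamma_B/N_B$ and $s=\gamma/N$.

**Theorem 2.** *In the setting of Section II-B, let $\eta=1$ and let $\lambda$ be a fractional partition. If $N_B\le N$ and $s_B\le s$ for all $B$, then in every dimension $n$,*

$$\frac{D}{\psi(s)}\le\sum_B\lambda_B\frac{\gamma_B}{\gamma}\,\frac{D_B}{\psi(s_B)}. \tag{6}$$

*Equality holds if all $x_\ell$ are standard Gaussian on a common subspace of $\mathbb R^n$.*

The case $s_B=s$ gives each summand its own noise and corresponds to [10, Remark 4]. We need the opposite case $N_B=N$, in which (6) reads

$$D\le\sum_B\lambda_B\frac{\varphi(s)}{\varphi(s_B)}D_B. \tag{7}$$

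*Proof.* Take $M=1$ and $M_B=s/s_B\ge1$. Then $\sum_B\lambda_BN_B/M_B=\gamma/s=N$, so (5) holds. Lemmas 2(b) and 3 give

$$\frac{E\|T\|^2}{\gamma s}\le\sum_B\lambda_B\frac{\gamma_B}{\gamma}\,\frac{E\|T_B\|^2}{\gamma_Bs_B}. \tag{8}$$

Now vary the noise variances. Since $k=\gamma/V$ and $d\psi/dk=s$, Lemma 2(a) gives

$$\frac{dD}{dk}=\frac{E\|T\|^2}{2\gamma},\qquad\frac{dD}{d\psi}=\frac{E\|T\|^2}{2\gamma s}, \tag{9}$$

and likewise for $D_B$.

For $0<t\le1$, choose the variances so that $\psi(s(t))=t\psi(s)$ and $\psi(s_B(t))=t\psi(s_B)$. Then $s_B(t)\le s(t)$. By Lemma 4(a),

$$\frac{d\log s_B(t)}{d\log t}\le\frac{d\log s(t)}{d\log t}.$$

Hence $s_B(t)/s(t)\ge s_B/s\ge\gamma_B/\gamma$, which means $N_B(t)\le N(t)$. Thus (8) holds along the whole path. By (9),

$$\frac1{\psi(s)}\frac{dD}{dt}\le\sum_B\lambda_B\frac{\gamma_B}{\gamma}\frac1{\psi(s_B)}\frac{dD_B}{dt}.$$

All divergences vanish as $t\to0$, so integration proves (6).

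For Gaussian inputs on a subspace of codimension $r$, we have $D=r\psi(s)/2$ and $D_B=r\psi(s_B)/2$. This gives equality. ∎

### B. SISO

Let $\mathrm{snr}_\ell=Ph_\ell^2$. The function $f_\Pi$ of Lemma 1 is positive and tends to zero as $\alpha\to0$, so it has a maximizer in $(0,1]$. With $s_B=\sum_{\ell\in B}\mathrm{snr}_\ell/\alpha$,

$$2f_\Pi'(\alpha)=\frac1{m-1}\sum_j\psi(s_{B_j})-\psi(s). \tag{10}$$

At a maximizer, (10) is nonnegative, and it is zero unless $\alpha=1$.

**Theorem 3.** *Let $\eta=1$ and $L\ge2$.*

*(a) Suppose that $\mathrm{snr}_\ell=x>0$ for all $\ell$. Put*

$$\kappa_L(x)=\frac{L}{2(L-1)}\log\big(1+(L-1)x\big)-\frac12\log(1+Lx),$$

*and let $\theta_L$ be the unique positive root of $L\psi((L-1)\theta)=(L-1)\psi(L\theta)$. Then*

$$C_s=\begin{cases}\kappa_L(x),&x\ge\theta_L,\\ x\,\kappa_L(\theta_L)/\theta_L,&x<\theta_L.\end{cases}$$

*(b) For arbitrary gains with $\min_\ell\mathrm{snr}_\ell\ge2.2$, we have $C_s=K(P)$.*

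*Proof.* (a) By concavity, $C_B\ge\frac{|B|}{2(L-1)}\log(1+(L-1)x)$ for proper subsets $B$. Also $\sum_j|B_j|=(m-1)L$. Hence the partition $\Pi$ into singletons attains $K$ at every power, with value $\kappa_L$.

For this partition, (10) equals $\Delta(x/\alpha)$, where

$$\Delta(\theta)=\tfrac{L}{L-1}\psi((L-1)\theta)-\psi(L\theta).$$

We have $\Delta(0)=0$ and $\Delta(\infty)=\infty$. By Lemma 4(b), $\Delta'$ changes sign once, from negative to positive. So $\theta_L$ is unique, and $\alpha=\min\{1,x/\theta_L\}$ maximizes $f_\Pi$.

At this $\alpha$, the inequality $\Delta\ge0$ says that $\varphi(s_{B_j})\ge\varphi(s)$ for every $j$. Thus (7) implies (2). Lemma 1 and Proposition 1 give $C_s=f_\Pi(\alpha)$.

(b) Take $\alpha=1$ and a partition that attains $K(P)$. Since $2.2\le s_{B_j}\le s$, Lemma 4(a) gives $\varphi(s_{B_j})\ge\varphi(s)$. We conclude as before. ∎

Numerically, $\theta_2\approx1.535$ and $\theta_3\approx0.884$.

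### C. MISO

Suppose that user $\ell$ has several antennas and channel vector $h_\ell$ to a single-antenna relay. Its received signal has power at most $P\|h_\ell\|^2$, and beamforming along $h_\ell$ produces every such signal. All single-antenna results of this section and the next therefore hold with $\mathrm{snr}_\ell=P\|h_\ell\|^2$.

## V. 2-User Case: Two-Way Relay Channel

If one user is weak, its coefficient in (7) can exceed one. For two users we remove this obstacle by changing the gains while adding noise.

**Theorem 4.** *For $\eta=1$, $L=2$ and all $\mathrm{snr}_1,\mathrm{snr}_2>0$,*

$$C_s=\max_{0<\alpha\le1}\frac\alpha2\log\frac{(1+\mathrm{snr}_1/\alpha)(1+\mathrm{snr}_2/\alpha)}{1+(\mathrm{snr}_1+\mathrm{snr}_2)/\alpha}.$$

*For $\eta=1$ and any $L$, every partition $\Pi$ into two blocks gives $C_s\le\max_\alpha f_\Pi(\alpha)$.*

*Proof.* Merge the users of each block into one. By Lemma 1, (10) and Proposition 1, it suffices to show the following for shared noise, where $s=s_1+s_2$:

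$$\psi(s_1)+\psi(s_2)\ge\psi(s)\quad\Longrightarrow\quad D\le D_1+D_2. \tag{11}$$

*Step 1: Parameters.* Scale the observations so that $g_i=\sqrt{q_i}$ with $q_1+q_2=1$. Then $N=1/s$, $N_i=q_i/s_i$ and $V=1/k$, where $k=k(s)$. We now regard $(k,q_1,s_1,s_2)$ as free parameters and keep $X$ fixed. The divergence $D$ depends on $(k,q_1)$, and $D_i$ depends only on $s_i$. Put

$$\omega_i=s_i-q_is,\qquad e_i=q_i\psi(s)-\psi(s_i).$$

The condition $N_i\le N$ is $\omega_i\ge0$. Theorem 2 therefore gives $D\le D_1+D_2$ whenever

$$\omega_i\ge0,\qquad s_i\le s,\qquad e_i\le0\qquad(i=1,2). \tag{12}$$

Initially $\omega_1=\omega_2=0$ and $e_1+e_2\le0$. If (12) fails, we may thus assume $e_1>0$. We construct a path to (12) along which $D-D_1-D_2$ does not decrease.

*Step 2: The path.* Let $k$ decrease, and solve

$$\frac{dq_i}{dk}=\frac{2(w_i-q_i)}{k},\qquad\frac{d\psi(s_i)}{dk}=w_is, \tag{13}$$

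where the weights are determined by

$$w_1+w_2=1,\qquad \frac{w_2}{w_1}=\frac{(s^2-1)q_2^2}{q_1^2}.$$

This system is smooth on the domain $s>1$, $0<q_1<1$, $s_1,s_2>0$. It keeps $e_1+e_2$ constant. Direct differentiation gives

$$\frac{d\omega_i}{dk}=w_i\big[s(s_i+1/s_i)-2\big]-q_i(s^2-1).$$

When $\omega_i=0$, this equals $[w_iq_j^2-w_jq_i^2(s^2-1)]/q_i$, where $j$ is the other index. For $i=2$ it vanishes, so $\omega_2$ stays zero. For $i=1$ it equals $w_1q_2^2s^2(2-s^2)/q_1$.

At any point of the path with $\omega_1=0$, we have $s=s_1+s_2$ and $e_1+e_2\le0$. Lemma 4(c) then gives $s^2>2$, so $d\omega_1/dk<0$. Hence $\omega_1$ stays nonnegative as $k$ decreases.

As long as $e_1\ge0$, we have $s_1<s$ and $e_2\le0$. Since $s_2=q_2s$, the latter says $\varphi(s_2)\ge\varphi(s)$. Lemma 4(b) gives

$$q_2s^2>1. \tag{14}$$

In particular, the initial point lies in the domain. Inequality (14) is equivalent to $w_1<q_1$, so $q_1$ increases as $k$ decreases.

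Mark the initial values by a superscript $0$. While $e_1\ge0$, the path stays in the set

$$(s^0)^{-2}\le q_2\le q_2^0,\qquad (q_2^0)^{-1/2}\le s\le s^0,\qquad q_1s\le s_1\le s,\qquad s_2=q_2s.$$

This is a compact subset of the domain, and $k$ is bounded below on it. The solution must therefore reach $e_1=0$. At that point (12) holds.

*Step 3: Monotonicity.* The gradient formula for Gaussian channels [12] states that $\partial h(Y)/\partial g_i=-E\langle\rho,x_i\rangle$. Differentiating (4) at fixed $N$ gives

$$\frac{\partial D}{\partial g_i}=\frac{E\langle T,x_i\rangle}{V}-\frac{g_iE\langle T,Y\rangle}{V^2}=\frac{E\langle T,\tau_i\rangle}{V}-\frac{g_iE\|T\|^2}{V^2}.$$

Along the path, $dg_i/dk=(w_i-q_i)/(kg_i)$ and $\sum_ig_i\,dg_i=0$. Put $\tilde T=\sum_i(w_i/g_i)\tau_i$. Together with (9), we obtain

$$\frac{dD}{dk}=\tfrac12E\|T\|^2+E\langle T,\tilde T-T\rangle\le\tfrac12E\|\tilde T\|^2 .$$

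By Lemma 2(b), $\tilde T=\sum_iE[F_i|Y]$ with $F_i=(w_i/q_i)T_i$. Apply Lemma 3 with $M=1$ and $M_i=q_is/(w_is_i)$. We have $M_1\ge1$ because $w_1<q_1$ and $s_1<s$. Also $M_2=1/w_2\ge1$ and $\sum_iN_i/M_i=N$. Hence

$$\frac{dD}{dk}\le\sum_iw_is\,\frac{E\|T_i\|^2}{2q_is_i}=\frac{d(D_1+D_2)}{dk},$$

where the equality follows from (9) and (13). The initial value of $D-D_1-D_2$ is thus at most its final value, which is nonpositive. This proves (11). ∎

Theorem 4 also allows one arbitrarily weak user in the multi-way channel.

**Corollary 1.** *If $\eta=1$ and all users but at most one have $\mathrm{snr}_\ell\ge4$, then $C_s=\bar K(P)$.*

*Proof.* We may assume $L\ge3$. Let user 1 be weakest, let $\Pi_1$ separate it from the rest, and let $\alpha$ maximize $f_{\Pi_1}$.

Suppose first that $\alpha=1$. If $\Pi_1$ attains $K(P)$, apply Theorem 4. Otherwise every $B_j$ of a minimizing partition contains a user other than 1, and the proof of Theorem 3(b) applies.

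Now let $\alpha<1$. By Theorem 4, it suffices to show that $\Pi_1$ attains $K(P/\alpha)$. Put $u=\mathrm{snr}_1/\alpha$ and $v=s-u$, so that $v\ge\max\{u,4(L-1)\}\ge8$. Since (10) vanishes,

$$\varphi(u)=\frac{\psi(u+v)-\psi(v)}{u}\le\psi'(v).$$

Both $\varphi(1)$ and $\varphi(v)$ exceed $\psi'(v)$, so Lemma 4(a) forces $u<1$. Then $\varphi(u)\ge k(u)(1-k(u))/2\ge k(u)/4$. Using (10) again,

$$2K_{\Pi_1}(P/\alpha)=k(u)+k(v)-k(s)\le k(u)\le4\psi'(v)<\frac4v\le\frac1{L-1}. \tag{15}$$

Among two-block partitions, $\Pi_1$ is minimal by concavity. For $m\ge3$, write

$$2(m-1)K_\Pi(P/\alpha)=\log(1+s)+\sum_j\log\Big(1-\frac{s_{A_j}}{1+s}\Big).$$

Merging blocks decreases the right side. Merge them into two groups, each containing a user other than 1. The right side is then at least $\log(25/9)>1$. By (15), $K_\Pi>K_{\Pi_1}$. ∎

## VI. Discussion

### A. Distance from the Compute-and-Forward Rate

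The sum rate of [1, Theorem 1] is $\max\{0,LR_{CF}-C\}$. Here $R_{CF}=\min_i\{-\frac12\log(a_i'\Lambda a_i)\}$ with $\Lambda=(I+PH'H)^{-1}$. The $a_i'$ are the rows of an integer $(L-1)\times L$ matrix $A$ whose maximal minors are all nonzero.

The vector $c$ of signed maximal minors has $\|c\|^2\ge L$. Hadamard's inequality gives

$$e^{-2(L-1)R_{CF}}\ge\det(A\Lambda A')=\det\Lambda\cdot c'\Lambda^{-1}c\ge Le^{-2C},$$

and therefore

$$LR_{CF}-C\le\frac{C-\frac L2\log L}{L-1}. \tag{16}$$

Reducing the users' powers only reduces $C$. The rate of [1] is thus zero unless $\det(I+PHH')>L^L$. For a single-antenna relay with equal gains, (16) and Theorem 3 show that it is at most

$$\max\Big\{0,\;C_s-\frac{L}{2(L-1)}\log(L-1)\Big\}.$$

For example, take six users with unit gains and $P=10$. The rate of [1] is zero, and it stays zero beyond $38$ dB. Theorem 3 gives $C_s\approx0.438$ bit. With the original relay power $P_r=P$, condition (1) holds for $\sigma^2=5.4\cdot10^{-4}$. So in this example we determine the secrecy sum capacity of the unmodified model of [1] to within $0.001$ bit.

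### B. Two Users

For unit gains and one message, the rate of [1, Theorem 2] is the positive part of $\frac12\log\frac{1+P}2$. For $P\ge\theta_2$, the supremum of all possible improvements, over all codes and relay powers, is exactly $\frac12\log(1+\frac1{1+2P})$. The table gives rates in bits per uplink symbol.

| $P$ | Rate of [1] | Capacity $C_s$ | Upper bound of [3] |
|---|---|---|---|
| $1$ | $0$ | $0.215$ | $0.329$ |
| $10$ | $1.230$ | $1.263$ | $1.316$ |

The expression in Theorem 4 is the large-relay-power limit of the achievable rate in [3, Theorem 1]. That rate is thus optimal in this limit for all source and jammer powers.

## VII. Conclusion

A sharp entropy inequality for sums with shared noise determines the strong-downlink secrecy capacity of the single-antenna multi-way untrusted relay channel with equal gains, for every number of users and every SNR. The method also covers the unequal gains of Theorem 3(b), Theorem 4 and Corollary 1, and the multi-antenna relays of Theorem 1.

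We have not shown that $C_s=\bar K(P)$ for every channel. For a single-antenna relay, the remaining case has $L\ge3$, unequal gains, and two SNRs below $4$, of which one is below $2.2$. The exact capacity at finite relay power also remains open. Our converse does not cover protocols in which users adapt later transmissions to the relay's broadcasts.

## Appendix

### A. Proof of Theorem 1

We prove (2) for $\alpha=1$. Multiply all observations by $N_0^{1/2}$, which leaves the divergences unchanged. Then $V=I$, all noise covariances equal $N_0$, and $\sum_jQ_j=I-N_0$.

Put $\varepsilon=\sqrt\beta/4$, $c=1-\varepsilon$ and $\Phi_j=I-cQ_j$. Since $\beta\le1$, the hypothesis gives $\varepsilon\le1/4$ and $\nu\le\varepsilon\beta\le\beta/4$. For $t\ge0$ choose

$$N(t)=N_0+tI,\qquad N_{B_j}(t)=N_0+t\Phi_j\preceq N(t).$$

The weight matrices in Lemma 2(a) are $M=(1+t)^{-2}I$ and $M_{B_j}=(1+t)^{-2}\Gamma_j^{-1}$, where

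$$\Gamma_j(t)=(I-bQ_j)^2\Phi_j^{-1},\qquad b=\frac{1+ct}{1+t}\in[c,1].$$

We have $\Gamma_j\preceq\Phi_j\preceq I$, which gives the first condition in (5). The second condition is

$$\sum_j\Gamma_j\otimes(N_0+t\Phi_j)\preceq(m-1)\,I\otimes(N_0+tI). \tag{17}$$

At $t=0$ we have $\Gamma_j(0)\preceq I-Q_j-\varepsilon Q_j(I-Q_j)$. Therefore

$$\sum_j\Gamma_j(0)\preceq(m-1+\nu-\varepsilon\beta)I\preceq(m-1)I .$$

Convexity in $b$ gives $\Gamma_j(t)\preceq(\Gamma_j(0)+t\Phi_j)/(1+t)$. Since $\sum_j\Phi_j\preceq(m-1+\varepsilon+\nu)I$, we obtain

$$\sum_j\Gamma_j\otimes N_0\preceq(m-1)I\otimes N_0+t(\varepsilon+\nu)\nu I. \tag{18}$$

Next, $\Gamma_j\otimes\Phi_j\preceq\Phi_j\otimes\Phi_j\preceq\frac12(\Phi_j^2\otimes I+I\otimes\Phi_j^2)$, and

$$\sum_j\Phi_j^2=(m-1+\varepsilon^2)I+(1-\varepsilon^2)N_0-c^2\sum_jQ_j(I-Q_j).$$

Hence

$$\sum_j\Gamma_j\otimes\Phi_j\preceq(m-1+\varepsilon^2+\nu-c^2\beta)I. \tag{19}$$

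Now $\varepsilon^2+\nu+(\varepsilon+\nu)\nu\le7\beta/16<c^2\beta$, so (18) and (19) imply (17).

By Lemmas 2 and 3, $D-\frac1{m-1}\sum_jD_{B_j}$ is nondecreasing in $t$ and tends to zero. This proves (2). Lemma 1 and Proposition 1 give $C_s=K(P)$.

For the second claim, the coefficient of $\frac12\log P$ in $K_\Pi(P)$ as $P\to\infty$ is

$$\frac1{m-1}\sum_j\min\{\eta,|B_j|\}-\eta .$$

We have $\min\{\eta,|B|\}\ge\eta|B|/(L-1)$. Since $\eta\le L-2$, this is strict for $1\le|B|<L-1$. Thus the partition into singletons attains $K(P)$ for large $P$.

For this partition, each $Q_\ell$ has rank one. Its nonzero eigenvalue tends to $h_\ell'(HH')^{-1}h_\ell$, which is less than one because the other columns span $\mathbb R^\eta$. Also $\sum_\ell Q_\ell\to I$. So $\beta$ stays bounded away from zero, while $\nu\to0$. ∎

### B. Proof of Proposition 1

We combine compress-and-forward [3], [15] with channel resolvability [16], [17]. The rate allocation is the submodularity argument known from key agreement [7].

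*Rates.* Put $\hat C_B=C_B(P/(1+\sigma^2))$ and

$$r^*=\min_\Pi\frac1{m-1}\sum_j\hat C_{B_j}.$$

Since $\hat C_B\ge C_B-\frac\eta2\log(1+\sigma^2)$ and $m/(m-1)\le2$, the hypothesis gives $\sum_\ell R_\ell<r^*-C$.

Write $r(A)=\sum_{\ell\in A}r_\ell$, and likewise $R(A)$. Minimize $r([L])$ subject to

$$r(A)\ge r^*-\hat C_{A^c}\qquad\text{for all nonempty }A\subseteq[L].$$

At a minimizer, every user lies in a set whose constraint is tight. Since $\hat C$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $[L]$. Summing their constraints gives $r([L])\le r^*$, and the constraint for $A=[L]$ gives equality. Consequently,

$$r(B)\le\hat C_B\quad(\emptyset\ne B\ne[L]),\qquad r(A)-R(A)>C-C_{A^c}\quad(A\ne\emptyset). \tag{20}$$

Decrease the $r_\ell$ slightly, and then choose a codebook variance slightly below $P$, so that (20) holds strictly at that variance.

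*Encoding and decoding.* User $\ell$ draws an i.i.d. Gaussian codebook of rate $r_\ell$ and divides it into $e^{nR_\ell}$ equal bins. It sends a uniformly chosen word from the bin of its message.

The relay quantizes each entry of $Y$ with step $\sqrt{12}\,\sigma$ and a subtractive dither. This adds independent uniform noise of variance $\sigma^2$. Given the dither, the entropy of the indices per symbol equals the mutual information across this additive noise [18], which is at most the left side of (1). Over the code ensemble the symbols are i.i.d., so the relay can compress and multicast the indices with vanishing error probability.

Each user subtracts its own signal and decodes the remaining MAC. For Gaussian inputs, Gaussian noise minimizes mutual information among noises of a given covariance [19]. The first part of (20) therefore ensures vanishing error probability.

*Secrecy.* Let $p$ denote densities under i.i.d. Gaussian inputs. Bound $I(W;Y)$ by the average divergence of $P_{Y|W}$ from $p$. Group the codeword tuples in the selected bins by the set $A$ on which they agree with the transmitted tuple. Jensen's inequality over the other codewords gives

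$$E\,I(W;Y)\le E\log\Big(1+\sum_{A\ne\emptyset}e^{-n(r(A)-R(A))}\frac{p(Y|X_A)}{p(Y)}\Big).$$

For $0<\theta\le1$ we have $\log(1+\sum_Az_A)\le\theta^{-1}\sum_Az_A^\theta$. For small $\theta$,

$$E\Big(\frac{p(Y|X_A)}{p(Y)}\Big)^\theta=\exp\big(n\theta\,[C-C_{A^c}+O(\theta)]\big).$$

By the second part of (20), the expected leakage is exponentially small.

*Power.* Fix codebooks and dithers for which the error and leakage vanish and the probability $\delta$ of sending a word of excessive power is exponentially small. Replace such words by zero. Conditioning on the event of a replacement shows that the leakage grows by at most $2h_2(\delta)+n\delta\sum_\ell R_\ell$, where $h_2$ is the binary entropy. The error probability grows by at most $\delta$.

Finally, use only $\alpha n$ uplink symbols, with power $P/\alpha$. As $P_r\to\infty$ we may let $\sigma^2\to0$, which gives $\bar K(P)$. ∎
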